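# SHARP CONVERGENCE ORDERS OF THE FULL-STEP PRIMAL-DUAL LAGRANGIAN TRANSFORMATION METHOD WITHOUT STRICT COMPLEMENTARITY

Claude

*Autonomous unpublished manuscript*

**Abstract.** Polyak's primal-dual Lagrangian transformation (PDLT) method has a quadratic local rate at a nondegenerate solution. We determine what remains of this rate when strict complementarity fails. We consider full steps, reset nonpositive multipliers to zero, and assume independent active gradients, the strong second order condition, Lipschitz Hessians and normalized passive constraints.

If the transformation $\psi$ has the usual quadratic extrapolation and $|\psi''(t)|$ decays like $t^{-p-1}$, $p\ge1$, then the method converges locally with Q-order $(2p+1)/(p+1)$. Under a monotonicity condition on the multiplier update, we construct a strongly convex problem on which this order is attained at every step. The worst-case Q-order and R-order are therefore exactly $3/2$ for the logarithmic transformation extrapolated at $\tau>-1/2$, and exactly $5/3$ for the CHKS transformation.

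With one weakly active constraint and $p=1$, the worst-case R-order is exactly $\sqrt3$. For the logarithmic transformation, the order $\sqrt3$ also occurs for quartic polynomials in one or two variables. Finally, no transformation and no choice of the penalty parameter as a function of the merit function gives a one-step quadratic estimate under both kinds of degeneracy, weakly active constraints and dependent active gradients.

**Keywords.** Lagrangian transformation, primal-dual method, strict complementarity, order of convergence, lower bound.

## 1. Introduction

The PDLT method of Polyak [10] solves one linear system per step. The system linearizes the stationarity condition together with the multiplier update $\widehat\lambda_i=\lambda_i\psi'(kc_i(\widehat x)/\lambda_i)$. The penalty parameter $k$ is the reciprocal of a merit function $\nu$, and the same merit function separates the "big" multipliers from the "small" ones.

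The main result of [10] is the quadratic rate under the standard second order optimality conditions. It improves the order $1.5$ of the primal-dual nonlinear rescaling method [4]. The proof uses strict complementarity to conclude that the small multipliers belong to passive constraints and can be ignored.

Without strict complementarity, primal-dual Newton methods behave in different ways. A broad class of interior point methods cannot converge superlinearly [7]. Semismooth Newton methods [11] and suitably modified affine scaling methods [6] keep the quadratic rate, and the active constraints can still be identified [3]. To our knowledge, no rate has been published for the PDLT method in this case.

We find sharp bounds for the full-step method under the assumptions of Section 2.

First, the method stays superlinear. For a quadratically extrapolated transformation with $|\psi''(t)|=O(t^{-p-1})$, its Q-order is at least $\beta=(2p+1)/(p+1)$ (Theorem 4.1).

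Second, this order cannot be improved, even on average over many steps. Suppose that the decay exponent is exactly $p$ and that the multiplier update increases with $\lambda_i$, uniformly on violated constraints. We construct a strongly convex problem with sign constraints on which every step has order exactly $\beta$ (Theorem 5.1). This is our main result. A single slow step is easy to produce, but it destroys the balance between multiplier and slack that caused it. In our construction the constraints take turns, and each one is steered back to that balance while the others act.

Third, one weakly active constraint cannot keep the method this slow. Any two consecutive steps then have order at least three, and for $p=1$ this is sharp (Theorems 4.1 and 5.2). For the logarithmic transformation, the resulting R-order $\sqrt3$ also occurs with polynomial data (Theorem 6.1).

Fourth, a faster growth of $k$ only moves the difficulty elsewhere. For every transformation and every rule $k=k(\nu)$, the one-step quadratic estimate fails on one of two fixed convex problems with quadratic data (Theorem 7.1).

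We borrow three ideas. The nonsingularity argument in Theorem 4.1 is the usual one for semismooth KKT systems [11]. Prescribing the iterates and then interpolating the objective is a standard way to obtain lower bounds, see [2]. The need to limit $k$ when the active gradients are dependent is known from stabilized SQP [5], [12].

Sections 2 and 3 contain the assumptions and the method. The upper bounds are proved in Section 4 and the matching lower bounds in Section 5. Section 6 treats polynomial data, and Section 7 treats other rules for $k$. Section 8 lists what is left open.

## 2. The problem and the basic assumptions

We consider the problem

$$\min\{f(x)\mid c_i(x)\ge0,\ i=1,\dots,q\},\qquad x\in\mathbb R^n,\tag{P}$$

where $f$ and all $-c_i$ are convex and have locally Lipschitz Hessians. Let $L(x,\lambda)=f(x)-\sum\lambda_ic_i(x)$, and let $\nabla c(x)$ be the Jacobian with rows $\nabla c_i(x)$.

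For a KKT pair $y^*=(x^*,\lambda^*)$, the strongly active, weakly active and passive constraints are

$$J_+=\{i:\lambda_i^*>0\},\qquad J_0=\{i:\lambda_i^*=c_i(x^*)=0\},\qquad J_-=\{i:c_i(x^*)>0\}.$$

Strict complementarity means $J_0=\varnothing$. We use the following assumptions.

**R:** The gradients $\nabla c_i(x^*)$, $i\in J_+\cup J_0$, are linearly independent.

**S:** $u^T\nabla^2_{xx}L(y^*)u>0$ for all $u\ne0$ such that $\nabla c_i(x^*)u=0$, $i\in J_+$.

**N:** $c_i(x^*)>1$ for $i\in J_-$.

For $J_0=\varnothing$, assumptions **R** and **S** are the standard second order conditions of [10]. Assumption **N** is a scaling of the passive constraints, which keeps their multipliers from being classified as big. None of our examples has passive constraints.

As in [10], $\|\cdot\|$ is the maximum norm, and the merit function is the maximum of four residuals:

$$\nu(y)=\max\Big\{\|\nabla_xL(y)\|,\ -\min_ic_i(x),\ \sum_i|\lambda_i||c_i(x)|,\ -\min_i\lambda_i\Big\}.\tag{2.1}$$

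The Euclidean norm is $|\cdot|$. We write $a\asymp b$ if $a/b$ stays between two positive constants, and $a\sim b$ if $a/b\to1$.

For a sequence $y^s\to y^*$ we put $\delta_s=\|y^s-y^*\|$. Its Q-order is $\liminf(\ln\delta_{s+1}/\ln\delta_s)$, and its R-order is $\liminf|\ln\delta_s|^{1/s}$ (see [8]). If $\delta_{s+1}\asymp\delta_s^\beta$ with $\beta>1$, then both orders equal $\beta$. If $\delta_{s+2}\asymp\delta_s^3$, then the R-order is $\sqrt3$.

## 3. Primal-dual LT step

Let $\Psi$ be the class of $C^2$ functions $\psi:\mathbb R\to\mathbb R$ with the following properties.

T1. $\psi(0)=0$, $\psi'(0)=1$ and $\psi'>0$.

T2. $\psi''$ is negative and bounded on $\mathbb R$, and is bounded away from zero on $(-\infty,0]$.

T3. For some $b>0$ and all $t\ge1$, we have $\psi'(t)\le bt^{-1}$, $|\psi''(t)|\le bt^{-2}$ and $\psi'(t)\le bt|\psi''(t)|$.

This is the class of [10], except that there the constant in the last inequality is $2$. The function

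$$\omega(t)=\psi'(t)-t\psi''(t)$$

is the derivative of the updated multiplier $\lambda\psi'(kc/\lambda)$ with respect to $\lambda$, at $t=kc/\lambda$. It satisfies $\omega(0)=1$ and $\omega(t)>t|\psi''(t)|$. Where stated, we use two more properties.

T4. $\omega$ is bounded on $(-\infty,0]$.

T5. $\inf_{t\le0}\omega(t)>0$.

We say that $\psi$ has *exponent* $p\ge1$ if $|\psi''(t)|\asymp t^{-p-1}$ for $t\ge1$. In that case integration gives

$$\psi'(t)\asymp\omega(t)\asymp(1+t)^{-p},\qquad t\ge0.\tag{3.1}$$

Throughout the paper,

$$\beta=\frac{2p+1}{p+1}\in[3/2,2).$$

The five classical transformations in [10] are continued quadratically to the left of a point $\tau\in(-1,0)$, following [1]. Then $\omega$ is constant on $(-\infty,\tau]$, so T4 holds. Direct computation gives the following table.

| Transformation for $t\ge\tau$ | $p$ | $\beta$ | T5 holds for |
|---|---|---|---|
| logarithmic, $\ln(1+t)$ | 1 | $3/2$ | $\tau>-1/2$ |
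| hyperbolic, $t/(1+t)$ | 2 | $5/3$ | $\tau>-1/3$ |
| CHKS [9], $t-\sqrt{t^2+4\eta}+2\sqrt\eta$ | 2 | $5/3$ | all $\tau$ |

The exponential and log-sigmoid transformations satisfy $|\psi''(t)|=O(t^{-p-1})$ for every $p$.

Let $y=(x,\lambda)$, $\nu=\nu(y)>0$ and $k=\nu^{-1}$. A multiplier is *big* if $\lambda_i>\nu$ and *small* if $0<\lambda_i\le\nu$. We put

$$t_i=\begin{cases}0,&\lambda_i\text{ big},\\ kc_i(x)/\lambda_i,&\lambda_i\text{ small},\end{cases}\qquad a_i=k|\psi''(t_i)|.$$

The PDLT step maps $y$ into the solution $\widehat y=(\widehat x,\widehat\lambda)$ of the linear system

$$(\nabla^2_{xx}L(y)+\varkappa k^{-1}I)(\widehat x-x)+\nabla f(x)-\nabla c(x)^T\widehat\lambda=0,\tag{3.2}$$

$$\widehat\lambda_i+a_i\big(c_i(x)+\nabla c_i(x)(\widehat x-x)\big)=\lambda_i\omega(t_i),\qquad i=1,\dots,q.\tag{3.3}$$

For $\varkappa=0$ this is system (6.8) of [10], rearranged. For $\varkappa=1$ it is the regularized system (6.9). Unless stated otherwise, our results hold for both values.

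The Lagrangian transformation is defined only for positive multipliers. If $\lambda_i\le0$, we take $a_i$ and the right-hand side of (3.3) to be zero, so that $\widehat\lambda_i=0$. Our examples use only steps from positive multipliers and do not depend on this convention.

A *PDLT sequence* is obtained by repeating the step. It stops if $\nu=0$.

**Lemma 3.1.** *Let $\psi\in\Psi$ satisfy T4 and $|\psi''(t)|=O(t^{-p-1})$ as $t\to\infty$. Then there is $C>0$ such that*

$$\frac{|\omega(t)|}{1+k|\psi''(t)|}\le Ck^{1-\beta}\qquad\text{for all }t\in\mathbb R,\ k\ge1.$$

*For $t\le1$ the left-hand side is at most $Ck^{-1}$.*

*Proof.* For $t\le1$, the function $\omega$ is bounded and $|\psi''|$ is bounded away from zero. For $t\ge1$, property T3 and the decay assumption give

$$\omega(t)\le(b+1)t|\psi''(t)|\le C|\psi''(t)|^{\beta-1}.$$

It remains to apply $z^{\beta-1}\le1+z$ with $z=k|\psi''(t)|$. □

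## 4. Convergence and rate of convergence without strict complementarity

By T3, the decay assumption in the next theorem always holds with $p=1$.

**Theorem 4.1.** *Let* **R**, **S** *and* **N** *hold. Let $\psi\in\Psi$ satisfy T4 and $|\psi''(t)|=O(t^{-p-1})$ as $t\to\infty$, where $p\ge1$. Then there is $C>0$ such that every PDLT sequence started close enough to $y^*$ is well defined and converges to $y^*$. Moreover,*

*1) $\delta_{s+1}\le C\delta_s^\beta$;*

*2) if $J_0$ has one element, then $\delta_{s+2}\le C\delta_s^{2\beta}$.*

*Proof.* Under **R** and **S** the pair $y^*$ is the only KKT pair, so the sequence can stop only at $y^*$.

1) Let $\delta=\|y-y^*\|$ be small. Then $\nu=O(\delta)$. Put

$$u=\widehat x-x^*,\qquad w=\widehat\lambda-\lambda^*,\qquad\theta_i=\frac{a_i}{1+a_i},\qquad r_i=\frac{\lambda_i\omega(t_i)}{1+a_i},$$

with $r_i=0$ if $\lambda_i\le0$. By Taylor's formula, the system (3.2)–(3.3) becomes

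$$(\nabla^2_{xx}L(y)+\varkappa\nu I)u-\nabla c(x)^Tw=O(\delta^2),\tag{4.1}$$

$$\theta_i\nabla c_i(x)u+(1-\theta_i)w_i=r_i-(1-\theta_i)\lambda_i^*-\theta_ic_i(x^*)+O(\delta^2).\tag{4.2}$$

For $i\in J_+$ the multiplier is big, $1-\theta_i=O(\nu)$ and $r_i=(1-\theta_i)\lambda_i$. Hence the right-hand side of (4.2) is $O(\delta^2)$.

For $i\in J_-$, assumption **N** gives $|\lambda_i|\le|\lambda_i|c_i(x)\le\nu$. If $\lambda_i>0$, then $t_i\ge\nu^{-2}$, and T3 shows that $\theta_i$ and $r_i$ are $O(\nu^3)$. Otherwise they vanish. The right-hand side is again $O(\delta^2)$.

For $i\in J_0$ the right-hand side is $r_i+O(\delta^2)$. If the multiplier is big, then $r_i=O(\nu\delta)$. If it is small, then $r_i=O(\nu^\beta)$ by Lemma 3.1.

The matrix of (4.1)–(4.2) differs by $O(\delta)$ from

$$M(\Theta)=\begin{bmatrix}\nabla^2_{xx}L(y^*)&-\nabla c(x^*)^T\\ \Theta\nabla c(x^*)&I-\Theta\end{bmatrix},$$

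where $\Theta$ is diagonal with entries $1$ on $J_+$, $0$ on $J_-$ and $\theta_i\in[0,1]$ on $J_0$.

Every such matrix is nonsingular. Indeed, a null vector $(\bar u,\bar w)$ satisfies $\bar w_i\nabla c_i(x^*)\bar u\le0$ for all $i$, and therefore $\bar u^T\nabla^2_{xx}L(y^*)\bar u\le0$. Since $\nabla c_i(x^*)\bar u=0$ on $J_+$, assumption **S** gives $\bar u=0$. Since $\bar w_i=0$ on $J_-$, assumption **R** then gives $\bar w=0$.

By compactness, the inverses are uniformly bounded. Hence the step is well defined and

$$\|\widehat y-y^*\|\le C(\delta^2+\nu^\beta).\tag{4.3}$$

This proves 1) and the local convergence.

2) Let $J_0=\{j\}$. We show that

$$\nu(\widehat y)=O(\delta^2).\tag{4.4}$$

Since $(u,w)=O(\delta)$, we may replace the matrix of (4.1)–(4.2) by $M(\Theta)$. It follows that $\nabla_xL(\widehat y)$, the slacks $c_i(\widehat x)$ for $i\in J_+$, and the multipliers $\widehat\lambda_i$ for $i\in J_-$ are $O(\delta^2)$. So is the product $\widehat\lambda_jc_j(\widehat x)$. It remains to bound the negative parts of $\widehat\lambda_j$ and $c_j(\widehat x)$.

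We have $(u,w)=r_j(\bar u,\bar w)+O(\delta^2)$, where $M(\Theta)(\bar u,\bar w)$ is the unit vector in the row of constraint $j$. This vector satisfies

$$\bar w_j\nabla c_j(x^*)\bar u=\bar u^T\nabla^2_{xx}L(y^*)\bar u\ge0,\qquad\theta_j\nabla c_j(x^*)\bar u+(1-\theta_j)\bar w_j=1.$$

Hence $\bar w_j\ge0$ and $\nabla c_j(x^*)\bar u\ge0$. The number $r_j$ can be negative only if $t_j<0$, and then $r_j=O(\nu^2)$ by Lemma 3.1. Thus $\widehat\lambda_j\ge-C\delta^2$ and $c_j(\widehat x)\ge-C\delta^2$, which proves (4.4).

Combining (4.3), (4.4) and 1), we obtain

$$\delta_{s+2}\le C\big(\delta_{s+1}^2+\nu(y^{s+1})^\beta\big)=O(\delta_s^{2\beta}).\qquad\square$$

## 5. Lower bounds for the error

In this section the constraints are $c_i(x)=x_i$ for $i=1,\dots,q$, where $q\le n$. We regard $\lambda$ as a vector in $\mathbb R^n$ by appending zeros. The objective will be strongly convex with $\nabla f(0)=0$. Then $y^*=0$, assumptions **R**, **S** and **N** hold, and the system (3.2)–(3.3) has exactly one solution.

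For these constraints and a given $k$, equations (3.3) do not involve $f$. We therefore solve them first and then choose $f$ to satisfy (3.2).

**Lemma 5.1.** *Let $H$ be symmetric and positive definite. Let the sequences $x^s\ne0$, $\lambda^s$ and $\nu_s>0$ satisfy*

$$\|x^{s+1}\|=o(\|x^s\|),\qquad\nu_s=O(\|x^s\|),\qquad\lambda^{s+1}-Hx^{s+1}=O(\|x^s\|^2).$$

*Put $g^s=\lambda^{s+1}-Hx^{s+1}-\varkappa\nu_s(x^{s+1}-x^s)$. Then there is a strongly convex $f$, with Lipschitz Hessian and $\nabla f(0)=0$, such that for all large $s$:*

*1) $\nabla_xL(y^s)=Hx^s-\lambda^s+g^s$;*

*2) equation (3.2) holds with $y=y^s$, $\widehat y=y^{s+1}$ and $k=\nu_s^{-1}$.*

*Proof.* Let $\chi\in C^\infty(\mathbb R^n)$ equal $1$ near the origin and vanish for $|x|\ge1/2$. Put

$$f(x)=\tfrac12x^THx+\sum_{s\ge s_0}(g^s)^T(x-x^s)\,\chi\Big(\frac{x-x^s}{|x^s|}\Big).$$

For large $s_0$ the terms of the sum have disjoint supports. Since $g^s=O(|x^s|^2)$, the derivatives of order $l\le3$ of the term with index $s$ are $O(|x^s|^{3-l})$. Hence the sum has a Lipschitz Hessian of norm $O(|x^{s_0}|)$, and its gradient vanishes at the origin. For large $s_0$ the function $f$ is strongly convex.

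Finally, $\nabla f(x^s)=Hx^s+g^s$ and $\nabla^2f(x^s)=H$. This gives 1) and 2). □

**Theorem 5.1.** *Let $\psi\in\Psi$ have exponent $p$ and satisfy T4 and T5. Then there are $n$ and a strongly convex $f:\mathbb R^n\to\mathbb R$ with Lipschitz Hessian such that the problem $\min\{f(x)\mid x\ge0\}$ has a PDLT sequence $y^s\to y^*$ with positive multipliers and*

$$\delta_{s+1}\asymp\delta_s^\beta,\qquad\nu(y^s)\asymp\delta_s.$$

*Consequently, under* **R**, **S** *and* **N** *the worst-case Q-order and R-order for this transformation both equal $\beta$.*

*Proof.* All indices below are sufficiently large, and the implied constants do not depend on them.

*Step 1. The values of the merit function.* Take a small $\nu_0>0$ and define

$$T_s=\nu_s^{\beta-2}=\nu_s^{-1/(p+1)},\qquad\nu_{s+1}=\frac{\nu_s\,\omega(T_s)}{1+2\nu_s^{-1}|\psi''(T_s)|}.\tag{5.1}$$

By (3.1), we have $\nu_{s+1}\asymp\nu_s^\beta$, so $\nu_s\to0$. Since $\beta<2<\beta^2$,

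$$\nu_{s+2}=o(\nu_s^2),\qquad\nu_s^2=o(\nu_{s+1}).\tag{5.2}$$

The *state* of a constraint is its pair (multiplier, slack). A move from $(\lambda,c)$ at time $s$ to $(\lambda',c')$ at time $s+1$ is *admissible* if

$$\lambda'+\nu_s^{-1}|\psi''(t)|\,c'=\lambda\omega(t),\qquad t=\frac{c}{\nu_s\lambda}.\tag{5.3}$$

This is equation (3.3) for a small multiplier. We may prescribe either $\lambda'$ or $c'$, and (5.3) determines the other. In particular, a constraint may *rest* at $(\lambda,0)$ for any number of steps.

A quantity at time $s$ is called *negligible* if it is $O(\nu_{s-1}^2)$.

For every $j$ we construct a main and an auxiliary chain of admissible moves, as shown in the table. The period $m$ is chosen in Step 5.

| Time | Main chain | Auxiliary chain |
|---|---|---|
| $j-2$ | $(\Lambda_j,0)$ | $(\nu_j/2,0)$ |
| $j-1$ | $(\mu,\nu_{j-1}\mu\bar t)$ | $(\nu_j/2,0)$ |
| $j$ | $(\nu_j/2,\nu_j^\beta/2)$ | $(\nu_j/2,0)$ |
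| $j+1$ | $(\nu_{j+1}/2,\nu_{j+1})$ | $(\xi',\gamma')$ |
| $j+2$ | $(\ell,-\nu_{j+2})$ | $(\ell',\nu_{j+2})$ |
| $j+3$ | $(\xi,\gamma)$ | $(\nu_{j+m}/2,0)$ |
| $j+4$ | $(\Lambda_{j+m},0)$ | $(\nu_{j+m}/2,0)$ |

The main move from time $j$ to time $j+1$ is admissible by (5.1). It is the move that makes the step slow.

*Step 2. The start of the main chain.* Write $\nu=\nu_{j-1}$ and put

$$\mu=\nu_{j-2}^2\asymp\nu^{2/\beta},\qquad\bar c=\nu_j^\beta/2\asymp\nu^{\beta^2}.$$

The move from time $j-1$ to time $j$ is admissible if $\bar t$ is a root of

$$\Phi(t)=\mu\omega(t)-\nu^{-1}|\psi''(t)|\bar c-\nu_j/2.$$

We have $\Phi(t)\to-\nu_j/2$ as $t\to\infty$. Let

$$t_0=1+\frac{2\bar c}{\nu\mu}=O(\nu^{-\sigma}),\qquad\sigma=\max\{0,\ 1+2/\beta-\beta^2\}.$$

From $\omega(t)>t|\psi''(t)|$ we obtain $2\Phi(t_0)\ge\mu\omega(t_0)-\nu_j$. By (3.1), $\mu\omega(t_0)$ is at least a constant times $\nu^{2/\beta+p\sigma}$.

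Here $\sigma\le1/12$ for all $p\ge1$, and $\sigma=0$ for $p\ge2$. Therefore

$$2/\beta+p\sigma<4/3+1/6\le\beta.$$

Hence $\Phi(t_0)>0$, and there is a root $\bar t>t_0$.

At the root we have $\mu\omega(\bar t)\ge\nu_j/2$, so $\bar t=O(\nu^{-(\beta-2/\beta)/p})$. The inequality $(\beta-2/\beta)/p\le1-1/\beta$ is equivalent to $2p^2-1\le p^2(p+1)$, which holds for $p\ge1$. Thus $\nu\bar t=O(\nu_{j-2})$.

The move from time $j-2$ to time $j-1$ is admissible with

$$\Lambda_j=\mu+\nu_{j-2}^{-1}|\psi''(0)|\,\nu\mu\bar t\asymp\nu_{j-2}^2.$$

The states at both of these times are negligible. By (5.2), so is the slack $\bar c$ at time $j$.

*Step 3. The end of the main chain.* At time $j+1$ we have $t=2/\nu_{j+1}$. We prescribe the next slack $-\nu_{j+2}$, and (5.3) gives $\ell\asymp\nu_{j+1}^{p+1}$. This is negligible at time $j+2$.

At time $j+2$ we have $t<0$, so $\omega(t)\asymp|\psi''(t)|\asymp1$ by T2, T4 and T5. We prescribe the next multiplier $\xi\in(0,\nu_{j+2}\ell]$. Then (5.3) gives $\gamma\asymp\nu_{j+2}\ell$, and the state $(\xi,\gamma)$ is negligible.

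Finally, we prescribe slack zero at time $j+4$. The multiplier becomes

$$F(\xi)=\xi\,\omega\big(\gamma/(\nu_{j+3}\xi)\big).$$

The function $F$ is continuous and tends to zero as $\xi\to0$. At the right end of its interval, $F\asymp\nu_{j+2}\,\ell\,\nu_{j+3}^p$.

*Step 4. The auxiliary chain.* We prescribe $\xi'\in(0,\nu_j^2]$. Then $\gamma'\asymp\nu_j^2$, and the state $(\xi',\gamma')$ is negligible. The number $t'=\gamma'/(\nu_{j+1}\xi')$ is at least a constant times $\nu_{j+1}^{-1}$.

Next we prescribe the slack $\nu_{j+2}$. Since $0<\nu_{j+2}<\gamma'$ by (5.2), equation (5.3) gives

$$0<\xi'\psi'(t')\le\ell'\le\xi'\omega(t')=O(\nu_j^2\nu_{j+1}).$$

Thus $\ell'$ is negligible at time $j+2$.

Finally, we prescribe slack zero at time $j+3$. The multiplier becomes $G(\xi')=\ell'\omega(1/\ell')$. The function $G$ is continuous and tends to zero as $\xi'\to0$. At the right end of its interval, $G\asymp(\nu_j^2\nu_{j+1}^p)^{p+1}$.

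*Step 5. Joining the chains.* By Steps 3 and 4, there is $K=K(p)$ such that both $F$ and $G$ take every value in $(0,\nu_j^K]$. Fix $m\ge6$ with $\beta^{m-2}>K$. Then we can choose $\xi$ and $\xi'$ so that

$$F(\xi)=\Lambda_{j+m},\qquad G(\xi')=\nu_{j+m}/2.$$

After resting, each chain with index $j$ continues as the corresponding chain with index $j+m$. The resting states are negligible until that chain uses them. For the auxiliary chain this follows from (5.2).

Take $n=q=2m$, with coordinate vectors $e_j$ and $e_j'$ indexed by the residues modulo $m$. Let the constraint in direction $e_j$ follow the main chains with indices congruent to $j$, and let the constraint in direction $e_j'$ follow the auxiliary ones. This defines $(x^s,\lambda^s)$. We have $0<\lambda_i^s<\nu_s$ for all $i$, and $\min_ix_i^s=-\nu_s$. From the table,

$$x^s=\nu_sv_s+O(\nu_{s-1}^2),\qquad\lambda^s=\tfrac12\nu_sw_s+O(\nu_{s-1}^2),\tag{5.4}$$

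where

$$v_s=e_{s-1}-e_{s-2}+e'_{s-2},\qquad w_s=e_s+e_{s-1}+e'_s.$$

*Step 6. The objective.* The product $v_s^Tw_l$ equals $1$ if $l\equiv s\pmod m$ and $0$ otherwise. The auxiliary constraints were introduced to obtain this identity.

Let $V$ and $W$ be the $2m\times m$ matrices with columns $v_s$ and $w_s$, so that $W^TV=I$. Let $\Pi$ be the orthogonal projector onto the orthogonal complement of the range of $V$, and put

$$H=\tfrac12WW^T+\Pi.$$

If $x^THx=0$, then $x=Vz$ for some $z$, and $z=W^Tx=0$. So $H$ is positive definite. Also $Hv_s=w_s/2$, and (5.4) gives $\lambda^s-Hx^s=O(\nu_{s-1}^2)$.

Since $\|x^s\|\asymp\nu_s$, Lemma 5.1 applies. It gives an objective with

$$\nabla_xL(y^s)=O(\nu_{s-1}^2)=o(\nu_s).$$

The complementarity term in (2.1) is $O(\nu_s^2)$, and the largest constraint violation is $\nu_s$. Hence $\nu(y^s)=\nu_s$.

All multipliers are therefore small, and (3.2)–(3.3) hold with the correct $k$. A tail of $y^s$ is the required PDLT sequence, with $\delta_s\asymp\nu_s$. The last assertion of the theorem follows from Theorem 4.1. □

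**Remark 5.1.** The globalized algorithm in [10] accepts a full step only if $\nu(\widehat y)\le\nu(y)^{2-\theta}$, where $0<\theta<1/4$. For $p\le3$ we have $\beta\le7/4$. Hence this test rejects the full step at every sufficiently late point of our sequence.

We now show that the second bound of Theorem 4.1 is sharp for $p=1$.

**Theorem 5.2.** *Let $\psi\in\Psi$ have exponent $1$ and satisfy T4. Then there is a strongly convex $f:\mathbb R^2\to\mathbb R$ with Lipschitz Hessian such that the problem $\min\{f(x)\mid x_1\ge0\}$ has a PDLT sequence $y^s\to y^*$ with positive multipliers and $\delta_{s+2}\asymp\delta_s^3$.*

*Consequently, under* **R**, **S** *and* **N** *with one weakly active constraint, the worst-case R-order equals $\sqrt3$.*

*Proof.* Start from a small $\eta_0>0$. Given $\eta=\eta_j$, put

$$\nu_{2j}=\nu_{2j+1}=2\eta^2,\qquad(\lambda^{2j},x_1^{2j})=(\eta,\eta),\qquad(\lambda^{2j+1},x_1^{2j+1})=\Big(\eta^2,\ \frac{2\eta^2(\eta-\eta^2)}{|\psi''(0)|}\Big).$$

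At time $2j$ the multiplier exceeds $\nu_{2j}$, and (3.3) holds with $t=0$. At time $2j+1$ it is less than $\nu_{2j+1}$, and we have $t\asymp\eta^{-1}$ and $a\asymp1$. Equation (3.3) then holds if we define

$$\eta_{j+1}=\frac{\eta^2\omega(t)}{1+a}\asymp\eta_j^3.$$

For the second coordinate we take

$$x_2^s=\sum_{l\ge s}\frac{\nu_l}{1+\varkappa\nu_l}\asymp\nu_s.$$

Then $\|x^{2j}\|\asymp\eta_j$ and $\|x^{2j+1}\|\asymp\eta_j^2$, and Lemma 5.1 applies with $H=I$.

The second component of $\nabla_xL(y^s)$ is $(1+\varkappa\nu_s)(x_2^s-x_2^{s+1})=\nu_s$. For $s=2j$ and $s=2j+1$, the first component has absolute value $\eta_j^2+O(\eta_j^3)$, and $\lambda^sx_1^s\le\eta_j^2$. Hence $\nu(y^s)=\nu_s$.

A tail of $y^s$ is therefore a PDLT sequence, with $\delta_{2j}\asymp\eta_j$ and $\delta_{2j+1}\asymp\eta_j^2$. The last assertion follows from part 2) of Theorem 4.1. □

## 6. Examples with polynomial data

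The objectives of Section 5 were fitted to the iterates. In this section we show that the quadratic rate is lost for polynomial objectives as well.

**Theorem 6.1.** *Let $\psi\in\Psi$ coincide with $\ln(1+t)$ for $t\ge0$.*

*1) Let $\varkappa=0$, $f(x)=x^2-x^3+x^4$ and $c(x)=2x$. Then every PDLT sequence started with sufficiently small $\lambda>0$ and $\frac12\lambda^{3/2}<x<\lambda^{3/2}$ converges to $y^*=0$, and $\delta_{s+2}\asymp\delta_s^3$.*

*2) Let $\varkappa=1$ and $c_i(x)=2x_i$, $i=1,2$. There are $h,g,R>0$ such that*

$$f(x)=h|x|^2-2gx_1x_2(x_1+x_2)+R|x|^4$$

*is strongly convex and the problem has a PDLT sequence $y^s\to y^*=0$ with $\delta_{s+2}\asymp\delta_s^3$.*

*In both cases all slacks and multipliers are positive.*

*Proof.* For $x_i>0$, equation (3.3) takes the form

$$\widehat\lambda_i=a_i(4x_i+\nu\lambda_i-2\widehat x_i),\qquad a_i=\frac{\nu\lambda_i^2}{(2x_i+\nu\lambda_i)^2},\tag{6.1}$$

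if the multiplier is small, and

$$2\widehat x_i=\nu(\lambda_i-\widehat\lambda_i)\tag{6.2}$$

if it is big. We mark the result of one step by a hat and the result of two steps by a prime.

1) The function $f$ is strongly convex, and (3.2) reads $2\widehat\lambda=f''(x)\widehat x+3x^2-8x^3$. Let $\lambda=\varepsilon^2$ and $x=X\varepsilon^3$, where $X\in[1/2,1]$ and $\varepsilon\to0$.

Then $\nu\sim2\varepsilon^2$, the multiplier is small, and $a\sim1/(2X^2)$. Therefore

$$\widehat x\sim\widehat\lambda\sim U\varepsilon^3,\qquad U=\frac{2X}{1+X^2}.$$

The stationarity residual at $\widehat y$ is $(3(U-X)^2+o(1))\varepsilon^6$, and $0\le U-X\le U/2$. The complementarity term is larger, so $\widehat\nu\sim2U^2\varepsilon^6$.

The multiplier is now big, and the second step gives

$$x'\sim U^3\varepsilon^9,\qquad\lambda'\sim\tfrac32U^2\varepsilon^6.$$

Hence $x'/(\lambda')^{3/2}\to(2/3)^{3/2}\in(1/2,1)$, uniformly in $X$. Two steps thus map the set of starting points into itself. The successive errors are of exact orders $\varepsilon^2$, $\varepsilon^3$ and $\varepsilon^6$, which proves 1).

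2) For any $h,g>0$, the function $f$ is strongly convex when $R$ is large. The first row of (3.2) is

$$\widehat\lambda_1=h\widehat x_1-\tfrac12\nu x_1+g(x_2^2+2x_1x_2)+O\big((\nu+\|x\|)\|\widehat x\|+\|x\|^3\big),\tag{6.3}$$

and the second row is obtained by exchanging the indices. Consider the points

$$\lambda_1=\varepsilon^4,\qquad x_1=X\varepsilon^6,\qquad x_2=Y\varepsilon^5,\qquad\lambda_2=zx_2.\tag{6.4}$$

Here $(X,Y,z)$ ranges over a compact subset of $(0,\infty)^2\times(1,\infty)$, and all estimates are uniform on this subset as $\varepsilon\to0$.

At (6.4) we have $\nu\sim2\varepsilon^4$. Both multipliers are small, with $a_1\sim1/(2X^2)$ and $a_2\sim z^2\varepsilon^4/2$. Equations (6.1) and (6.3) give $\widehat x=O(\varepsilon^6)$, so the remainder in (6.3) is $O(\varepsilon^{10})$. With $U=2X/(1+hX^2)$, we obtain

$$\widehat x_1\sim U\varepsilon^6,\qquad\widehat\lambda_1\sim hU\varepsilon^6,\qquad\widehat x_2\sim h^{-1}(1+2z^2)Y\varepsilon^9,\qquad\widehat\lambda_2\sim2z^2Y\varepsilon^9.$$

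Since $\nabla_xL(\widehat y)=\nu(x-\widehat x)+O(\varepsilon^{10})$, we have $\widehat\nu\sim2Y\varepsilon^9$. As $z>1$, both multipliers are now big.

For the second step, equations (6.2) and (6.3) give

$$x_1'\sim hYU\varepsilon^{15},\qquad x_2'\sim2z^2Y^2\varepsilon^{18},\qquad\lambda_2'\sim gU^2\varepsilon^{12},$$

$$\lambda_1'=\big(h^2-1+2gh^{-1}(1+2z^2)+o(1)\big)YU\varepsilon^{15}.$$

After exchanging the two indices, this point has the form (6.4) with $\varepsilon'\asymp\varepsilon^3$. Up to terms $o(1)$, its parameters are

$$X'=\frac{2z^2Y^2}{g^{3/2}U^3},\qquad Y'=\frac{hY}{g^{5/4}U^{3/2}},\qquad z'=\phi(z)=h-\frac1h+\frac{2g}{h^2}(1+2z^2).\tag{6.5}$$

We now choose $h$ and $g$ so that (6.5) has a fixed point. Put $X_*=(2h)^{-1/2}$ and $g^5=(9/8)^3h^7$. Then $Y'=Y$ when $X=X_*$. Since $g/h^2=(9/(8h))^{3/5}$, for small $h$ we have $\phi(1)<1$ and $\phi'>1$ on $[1,\infty)$. Hence $\phi$ has a repelling fixed point $z_*>1$. The first equation in (6.5) then determines $Y_*>0$.

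At $X_*$ we have $d\ln U/d\ln X=1/3$. So the Jacobian of $(\ln X',\ln Y')$ with respect to $(\ln X,\ln Y)$ is

$$\begin{bmatrix}-1&2\\-1/2&1\end{bmatrix}.$$

This matrix is nilpotent, and hence it is a contraction in a suitable norm. We can therefore choose a compact neighborhood $B$ of $(X_*,Y_*)$, and then an interval $Z=[z_-,z_+]\subset(1,\infty)$ around $z_*$, with two properties:

a) the map (6.5) sends $B\times Z$ into $\operatorname{int}B\times(1,\infty)$;

b) $z'<z_-$ when $z=z_-$, and $z'>z_+$ when $z=z_+$.

For all sufficiently small $\varepsilon$, the exact two-step map is continuous, has properties a) and b), and satisfies $\varepsilon'\le\varepsilon/2$.

Fix such an $\varepsilon$ and a pair $(X,Y)\in B$, and let $z$ vary in $Z$. By b) and the intermediate value theorem, some closed subinterval is mapped by $z\mapsto z'$ onto $Z$, with endpoints going to endpoints. By a), the argument can be repeated on this subinterval for the next two steps, and so on. We obtain nested closed intervals.

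A common point of these intervals gives a sequence whose parameters remain in $B\times Z$ forever. Its successive errors are of exact orders $\varepsilon^4$, $\varepsilon^6$ and $\varepsilon^{12}$, which proves 2). □

## 7. Other rules for the penalty parameter

Lemma 3.1 suggests taking $k$ larger than $\nu^{-1}$. We therefore allow $k=k(\nu(y))$ in (3.2)–(3.3), where $k(\cdot)$ is any positive function. Multipliers are still classified by comparison with $\nu(y)$.

Let $\rho(y)$ be the distance from $y$ to the set of KKT pairs. Consider the problems

$$\min\{x^2\mid2x\ge0\},\tag{P1}$$

$$\min\{x_1^2+2x_2\mid x_2\ge0,\ x_2-x_1^2\ge0\}.\tag{P2}$$

At $y^*=(0,0)$, problem (P1) satisfies the standard second order conditions except for strict complementarity. At $y^*=(0,0,1,1)$, problem (P2) satisfies them except for **R**.

**Theorem 7.1.** *For every $\psi\in\Psi$ and every positive function $k(\cdot)$, the estimate $\rho(\widehat y)=O(\rho(y)^2)$ as $y\to y^*$ fails on at least one of these problems. More precisely:*

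*1) if $\liminf_{\nu\to0}\nu k(\nu)<\infty$, it fails on (P1);*

*2) if $\nu k(\nu)\to\infty$ as $\nu\to0$, it fails on (P2).*

*Proof.* 1) Let $\nu\to0$ along a sequence with $\nu k(\nu)\le K$. Fix $T>0$ and take $x=T\nu^2$ and $\lambda=x+\nu/2$. For small $\nu$ we have $\nu(y)=\nu$ and $\rho(y)=\lambda\le\nu$. The multiplier is small, and $0<t\le4KT$. Equation (3.3) reads

$$\widehat\lambda+2a\widehat x=\lambda\psi'(t)+2ax.$$

Hence $\widehat\lambda\ge\lambda\psi'(t)$ or $\widehat x\ge x$. For small $\nu$ this gives

$$\rho(\widehat y)\ge\min\{\tfrac12\nu\psi'(4KT),\ T\nu^2\}\ge T\rho(y)^2.$$

Since $T$ is arbitrary, the estimate fails.

2) The KKT pairs of (P2) are given by $x=0$, $\lambda\ge0$ and $\lambda_1+\lambda_2=2$. Take $y=(\varepsilon,0,1,1)$ with $\varepsilon\downarrow0$. Then $\rho(y)=\varepsilon$, $\nu=4\varepsilon$, and both multipliers are big.

Put $\Delta\lambda=\widehat\lambda-\lambda$ and $\sigma=\varkappa/k=o(\varepsilon)$. The first row of (3.2) and the difference of the two rows of (3.3) give

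$$2\varepsilon\Delta\lambda_2=\sigma\varepsilon-(4+\sigma)\widehat x_1,\qquad\Delta\lambda_1-\Delta\lambda_2=k|\psi''(0)|(\varepsilon^2-2\varepsilon\widehat x_1).$$

Suppose that the estimate holds. Then $\widehat x_1$ and $\Delta\lambda_1+\Delta\lambda_2$ are $O(\varepsilon^2)$. The first equation gives $\Delta\lambda=O(\varepsilon)$, and the second then gives $k\varepsilon=O(1)$. This contradicts $\nu k\to\infty$. □

**Remark 7.1.** For the exponential and log-sigmoid transformations with $k=\nu^{-1}$, Theorem 4.1 gives a one-step estimate with any exponent less than $2$. By part 1) of Theorem 7.1, the estimate with exponent $2$ is false.

## 8. Concluding remarks

Strict complementarity is not needed for the superlinear convergence of the full-step PDLT method, but it cannot be removed from the quadratic rate of [10]. The decay of $\psi''$ has no effect on the order proved in [10]. At a degenerate solution, for transformations with a finite exponent that satisfy T4 and T5, it determines the worst-case order exactly.

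Three questions remain open.

First, Theorem 5.1 uses T5 to return a violated constraint to a positive slack. For the logarithmic transformation with $\tau\le-1/2$, our results place the worst-case R-order in $[3/2,\sqrt3]$ but do not determine it.

Second, for $p=1$ and under T4 and T5, the worst-case R-order falls from $\sqrt3$ to $3/2$ as the number of weakly active constraints grows. We do not know the intermediate values, or whether $3/2$ is attained with polynomial data.

Third, our lower bounds concern full steps. Remark 5.1 shows that the globalized algorithm of [10] can reject such steps arbitrarily close to a degenerate solution. The cost of the primal minimization that it then performs has not been estimated here.
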